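\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\setlist{itemsep=3pt,topsep=5pt}
\title{Computationally Efficient Offline Policy Optimization\\without State Values or Markov Observations}
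\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We study offline policy optimization in finite-horizon decision processes whose observations need not be Markov. Only action gaps are modeled. For every policy that acts on the current observation, the differences between action values are assumed to be functions of that observation, close in mean square to a combination of $d$ known features with $\ell_1$ norm at most $B$. State values may depend arbitrarily on hidden variables and on the whole past. From complete trajectories of a known behavior policy, we learn in polynomial time a policy that competes with every strategy whose one-layer observation-action marginals are covered. The number of trajectories is polynomial in the horizon, the coverage coefficient, $B$, $1/\eps$, and $\log d$, so arbitrary finite function classes are included. The algorithm replaces products of likelihood ratios by sums. The resulting signed weights evaluate one witness policy under all continuations at once, and this forces their truncation to occur almost only where actions do not matter. For exact low-dimensional models, a variant has $\eps^{-2}$ sample dependence. Two lower bounds show that neither complete trajectories nor knowledge of the behavior policy can be dropped.
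\end{abstract}

\section{Introduction}
A decision depends on the values of the available actions only through their differences. The common level of these values can be far more complicated than the differences. It absorbs every reward that the agent cannot influence, and it may depend on hidden variables and on the entire past. Offline guarantees that are polynomial in the horizon nevertheless tend to model this level, or the density ratio of a Markov state. Importance sampling needs neither, but its weights are products over layers and can have exponential variance. We show that a model of the differences alone, valid for all policies that act on the current observation, is enough for polynomial sample size and polynomial time.

Our algorithm replaces the product by a sum. At each layer it predicts the current trajectory weight from the current observation, multiplies the prediction by the centered likelihood ratio of the action, and adds the result to the weight. The old weight is kept, so it continues to carry whatever the past says about state values. The prediction therefore has to be correct only when tested against action gaps. Where the prediction is large, the layer is skipped and nothing is added. The weights then stay polynomially bounded, and they evaluate a witness policy that follows the behavior policy at skipped observations.

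These weights are signed and are not density ratios. Neither coverage nor Markov's inequality limits how often the algorithm skips. We prove that skipping is harmless all the same. If large predictions were common where some policy has a sizable gap, then two continuations that differ only there would receive weighted values much more than one apart. This is impossible for an outcome in $[0,1]$. The same comparison shows that the data cover the witness wherever its actions matter. The witness can thus serve as the common target of further passes, which estimate the correlation of its gaps with each feature. These correlations drive a standard policy update.

Compared with the efficient algorithm of Zheng~\cite{zheng2026}, the result removes the model of state values, the Markov property of observations, all-policy coverage, and pointwise realizability. The dimension enters the sample bound only through $\log d$. There are two costs. The behavior policy must be known, which is unavoidable in this model, and the sample bound is a polynomial of high degree in $B$ and the other parameters.

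\paragraph{Related work.}
Foster et al.~\cite{foster2022} show that concentrability and realizability of all action-value functions do not suffice for learning from transitions, and ask whether trajectories help. They do not if only the target or the optimal policy is modeled~\cite{jia2024,liu2026}. For linear action values of all policies, Tkachuk et al.~\cite{tkachuk2024,tkachuk2026} obtain polynomial sample bounds from the state skipping of Weisz, Gy\"orgy, and Szepesv\'ari~\cite{weisz2023}, and Zheng~\cite{zheng2026} obtains polynomial time. These are the closest results. We take two ideas from them: a function bounded by an action gap can be realized by mixing actions, and a whole pass can be analyzed through one witness policy. Results for general classes under single-policy coverage assume Bellman completeness~\cite{xie2021} or realizable density ratios~\cite{zhan2022}. Forward recursions for marginal weights appear in~\cite{huang2023,laan2026,li2026}; they use Markov states and model ratios or full action values. Evaluation under partial observation has been based on mixing~\cite{hu2023} or on proxies for the hidden state~\cite{uehara2023}.

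Models of action gaps with unrestricted baselines are the structural nested models of Robins~\cite{robins2004} and Murphy~\cite{murphy2003}; see~\cite{lewis2021} for high-dimensional versions. The usual estimators substitute later fits into earlier estimating equations, so their error bounds can gain a factor at each layer. We know of no earlier guarantee for such models that is polynomial in the horizon under one-layer coverage. Our calibration loop is the boosting procedure of~\cite{trevisan2009,hebert2018}, our regression step is a form of the Dantzig selector~\cite{candes2007}, and our policy update is per-state online learning~\cite{evendar2009,zinkevich2003}.

\section{Model and main result}\label{sec:model}
Consider a layered controlled Markov process with horizon $H$, hidden states $S_1,\ldots,S_{H+1}$ in measurable spaces, and a finite action set $\cA$. The observation $O_h=o_h(S_h)\in\cO_h$ is a function of the state, and the outcome $Y\in[0,1]$ is a function of $S_{H+1}$. The state may contain the full history and any latent variables, so the observed process is arbitrary. The model includes an ordinary MDP with rewards in $[0,1]$: let $O_h$ be its state, let $S_h$ also record the reward collected so far, and let $Y$ be the return divided by $H$.

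A \emph{policy} $\pi=(\pi_h(a\mid o))_h$ acts on the current observation and may be randomized. A \emph{strategy} may use the whole history, including hidden states. For a policy, $V_h^\pi(s)$ and $Q_h^\pi(s,a)$ denote the expected outcome from a forced state or state-action pair, and $V_{H+1}^\pi=Y$. For a strategy, $V^\pi$ is the expected outcome and $d_h^\pi$ is the law of $(O_h,A_h)$. At layer $h$ we abbreviate $f(o,\pi)=\sum_a\pi_h(a\mid o)f(o,a)$, and similarly for functions of $(s,a)$.

The data are independent trajectories $(O_1,A_1,\ldots,O_H,A_H,Y)$ of a known policy $b$. Write $\mu_h=d_h^b$. An unmarked $\E$ refers to a fresh trajectory of $b$, with all fitted functions held fixed. Known features $\phi_h:\cO_h\times\cA\to[0,1]^d$ are used in their centered form
\[
\psi_h(o,a)=\phi_h(o,a)-\phi_h(o,b)\in[-1,1]^d .
\]
We count real arithmetic operations, comparisons, square roots, and evaluations of $\phi$ and $b$.

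\begin{assumption}[All-policy gap realizability]\label{ass:gap}
For every policy $\pi$ and layer $h$ there is a measurable function $g_h^\pi$ with
\begin{equation}\label{eq:gap}
Q_h^\pi(s,a)-Q_h^\pi(s,b)=g_h^\pi(o_h(s),a)\qquad\text{for all }(s,a).
\end{equation}
Moreover, for a known $B\ge1$ and some $\eta\ge0$, there is $\theta_h^\pi\in\R^d$ with
\begin{equation}\label{eq:approx}
\norm{\theta_h^\pi}_1\le B,\qquad
\norm{g_h^\pi-\psi_h^\top\theta_h^\pi}_{L_2(\mu_h)}\le\eta .
\end{equation}
\end{assumption}
Condition~\eqref{eq:gap} holds automatically in an ordinary MDP. Nothing is assumed about $Q_h^\pi(s,b)$. Note that $|g_h^\pi|\le1$ and $g_h^\pi(o,b)=0$.

For $C\ge1$, call a strategy $\pi$ \emph{$C$-covered} if $d_h^\pi\le C\mu_h$ for every $h$. This compares observation-action marginals one layer at a time. It does not compare laws of histories or hidden states.

\begin{theorem}[Polynomial learning from action gaps alone]\label{thm:main}
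Let $C\ge1$, $0<\eps\le1$, and $0<\delta<1$. Suppose Assumption~\ref{ass:gap} holds with $\eta\le\eta_0$, where $\eta_0=1/\poly(H,B,C,\eps^{-1})$ is defined in \eqref{eq:par3} and does not depend on $d$. The algorithm of Section~\ref{sec:algorithm} uses
\[
N\le\poly(H,B,C,\eps^{-1})\,\log(2d/\delta)
\]
trajectories and returns a policy $\widehat\pi$ such that, with probability at least $1-\delta$,
\[
V^{\widehat\pi}\ge V^{\pi^*}-\eps\qquad\text{for every $C$-covered strategy }\pi^* .
\]
Training, and each evaluation of $\widehat\pi$, take $\poly(N,d,|\cA|)$ operations.
\end{theorem}

The theorem applies directly to sparse linear gaps with bounded coefficients. Its sample bound also applies to classes with no linear structure.

\begin{corollary}[Arbitrary function classes]\label{cor:general}
Suppose that for every policy $\pi$ and layer $h$ we can write $Q_h^\pi(s,a)=f(o_h(s),a)+c(s)$, where $c$ is arbitrary and $f$ belongs to a known class $\cF_h$ of $[0,1]$-valued functions. Let $\eta_0$ be the tolerance for $B=1$. If each $\cF_h$ has an $\eta_0$-cover of size $d$ in the supremum norm, then $\poly(H,C,\eps^{-1})\log(2d/\delta)$ trajectories suffice for the conclusion of Theorem~\ref{thm:main}.
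\end{corollary}
\begin{proof}
Take the elements of the cover as features. Centering is an orthogonal projection in $L_2(\mu_h)$, so a coordinate vector satisfies \eqref{eq:approx}.
\end{proof}

\section{Algorithm: additive weights and forward passes}\label{sec:algorithm}

\subsection{Parameters and data allocation}
Fix the following quantities in advance:
\begin{gather}
\eps_0=\frac{\eps}{5H},\qquad L=\frac C{\eps_0},\qquad
K=\Bigl\lceil\frac L{\eps_0^2}\Bigr\rceil,\qquad
\tau=\frac{\eps_0^2}{64BCL},\label{eq:par1}\\
M_1=4BL^2,\qquad R_1=1+HLM_1,\qquad
M_2=\frac{64H^4R_1^2B}{\tau^2},\qquad R=1+HLM_2,\label{eq:par2}\\
\alpha=\frac{\tau}{22H^3B},\qquad \kappa=2B\alpha,\qquad
\eta_0=\frac{\alpha}{2R\sqrt L},\qquad
T=\Bigl\lceil\frac{4R^2}{\alpha^2}\Bigr\rceil.\label{eq:par3}
\end{gather}
Here $L$ caps action likelihood ratios, $K$ is the number of policy updates, $M_1\le M_2$ are skipping thresholds, and $\alpha$ is the calibration tolerance. The $N$ trajectories are divided into blocks of size $n$, where
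\begin{equation}\label{eq:budget}
n=\Bigl\lceil\frac{128R^2}{\alpha^2}\log\frac{32KH^2Td^3}{\delta}\Bigr\rceil,
\qquad N=n\bigl(K(2HT+1)+1\bigr).
\end{equation}
The first block gives the empirical version $\widehat\Sigma_h$ of $\Sigma_h=\E[\psi_h\psi_h^\top]$ for every $h$.

\subsection{The forward pass}\label{sec:pass}
A \emph{query} $q=(q_0,\ldots,q_H)$ consists of a constant $q_0$ and functions $q_h:\cO_h\times\cA\to\R$ with $\sum_{h=0}^H\norm{q_h}_\infty\le1$. Its answer for a policy $\rho$ is
\[
J(q,\rho)=q_0V^\rho+\sum_{h=1}^H\E\bigl[q_h(O_h,A_h)\,Q_h^\rho(S_h,A_h)\bigr].
\]
A pass takes a target policy $\pi\le Lb$, a query $q$, and a threshold $M\in\{M_1,M_2\}$. It constructs weights $Z_1,\ldots,Z_{H+1}$, where $Z_t$ is a function of the observations and actions before layer $t$. Put $\ell_t(o)=\psi_t(o,\pi)\in[-1,1]^d$. Start from $Z_1=q_0$ and process $t=1,\ldots,H$ as follows.
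\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item \textbf{Predict the weight.} A predictor $y:\cO_t\to[-R,R]$ determines a skip indicator $\omega=\mathbf 1\{|y|>M\}$, a sign $\sigma=\omega\sgn(y)$, and the tests
\[
\pm(1-\omega)\ell_{t,i},\qquad \pm\sigma\,\ell_{t,i}\ell_{t,j}\qquad(1\le i,j\le d).
\]
Begin with $y=0$ and repeat at most $T$ times. On a fresh block, average $(Z_t-y(O_t))c(O_t)$ for every current test $c$. Stop if no average exceeds $3\alpha/4$. Otherwise choose a test $c$ whose average does, and replace $y$ by $\clip_{[-R,R]}(y+\alpha c/2)$. Denote the final functions by $y_t,\omega_t,\sigma_t$.
\item \textbf{Add to the weight.} Define
\begin{equation}\label{eq:weight}
Z_{t+1}=Z_t+\bigl(1-\omega_t(O_t)\bigr)\,y_t(O_t)
\left(\frac{\pi_t(A_t\mid O_t)}{b_t(A_t\mid O_t)}-1\right)+q_t(O_t,A_t).
\end{equation}
\item \textbf{Extend the witness.} Set $p_t=(1-\omega_t)\pi_t+\omega_tb_t$.
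\end{enumerate}
The pass returns the witness $p$ and, when an estimate is needed, the average $\widehat J$ of $Z_{H+1}Y$ on one more block. Whatever the data,
\begin{equation}\label{eq:bounded}
p\le Lb,\qquad |Z_t|\le1+HLM\le R .
\end{equation}
For $q_0=1$, putting $Z_t$ itself in place of $(1-\omega_t)y_t$ in \eqref{eq:weight} would give ordinary importance sampling.

\subsection{Policy updates}\label{sec:updates}
For each observation, let $\cR(o)$ be the set of vectors $r$, indexed by the support of $b_h(\cdot\mid o)$, with $0\le r\le L$ and $\sum_ab_h(a\mid o)r(a)=1$. Equip it with the norm $\norm r_b^2=\sum_ab_h(a\mid o)r(a)^2$. The iterates are $\pi^k=r^kb$, starting from $r^1=1$. Round $k=1,\ldots,K$ has four steps.
\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item \textbf{Find a witness.} Run a pass with target $\pi^k$, threshold $M_1$, and $q_0=\cdots=q_H=1/(H+1)$. Call its witness $p^k$.
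\item \textbf{Query the witness.} Run $Hd+1$ passes with target $p^k$ and threshold $M_2$, each for a query with one nonzero component. The query $q_0=1$ returns $\widehat V^k$. The query $q_h=\psi_{h,i}$ returns coordinate $i$ of a vector $c_h^k$. These passes share the same $HT+1$ blocks, in the same order.
\item \textbf{Fit the gaps.} Let $\widehat\theta_h^k$ minimize $\norm{\widehat\Sigma_h\theta-c_h^k}_\infty$ over $\norm\theta_1\le B$, to additive accuracy $\tau$. Put $\widehat g_h^k=\clip_{[-1,1]}(\psi_h^\top\widehat\theta_h^k)$.
\item \textbf{Update.} Let $r_h^{k+1}(o,\cdot)$ be the projection of $r_h^k(o,\cdot)+\sqrt{L/K}\,\widehat g_h^k(o,\cdot)$ onto $\cR(o)$.
\end{enumerate}
Return the witness $\widehat\pi=p^k$ with the largest $\widehat V^k$.

\section{One witness for all continuations}\label{sec:witness}
By Lemma~\ref{lem:stat}, with probability at least $1-\delta$ every average computed by the algorithm is within $\alpha/4$ of its expectation, and every layer of every pass satisfies
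\begin{equation}\label{eq:calibrated}
\bigl|\E[(Z_t-y_t)(1-\omega_t)\ell_{t,i}]\bigr|\le\alpha,\qquad
\bigl|\E[(Z_t-y_t)\sigma_t\ell_{t,i}\ell_{t,j}]\bigr|\le\alpha
\qquad(1\le i,j\le d).
\end{equation}
This section and the next work on that event.

Fix a pass with target $\pi$, query $q$, threshold $M$, and witness $p$. For any policy $\rho$, define
\[
D_t^\rho(o)=g_t^\rho(o,\pi),\qquad f_t^\rho(o)=\ell_t(o)^\top\theta_t^\rho .
\]
Thus $D_t^\rho$ is the gain from using $\pi$ instead of $b$ at layer $t$ when $\rho$ is followed afterwards. We have $|D_t^\rho|\le1$ and $|f_t^\rho|\le B$. Jensen's inequality over actions, $\pi\le Lb$, and \eqref{eq:approx} give
\begin{equation}\label{eq:Df}
\bigl(\E(D_t^\rho-f_t^\rho)^2\bigr)^{1/2}\le\sqrt L\,\eta\le\frac\alpha{2R}.
\end{equation}
Since $|Z_t-y_t|\le2R$, the first family of tests in \eqref{eq:calibrated} yields
\begin{equation}\label{eq:balance}
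\bigl|\E[(Z_t-y_t)(1-\omega_t)D_t^\rho]\bigr|\le B\alpha+\alpha\le\kappa
\qquad\text{for every policy }\rho .
\end{equation}
In particular, $\rho$ may depend on the data.

For $0\le h\le H$, let $\E_{h,p}$ denote expectation when $b$ is used through layer $h$ and $p$ afterwards. For a bounded function $F$ of $S_t$, put
\begin{equation}\label{eq:Lambda}
\Lambda_t(F)=\sum_{h=0}^{t-1}\E_{h,p}\bigl[q_h\,F(S_t)\bigr],
\qquad\text{so that}\qquad|\Lambda_t(F)|\le\norm F_\infty .
\end{equation}
This is the quantity that exact importance weights for the witness would compute. The next lemma shows that the additive weights compute it on every value function, although no value function is ever modeled.

\begin{lemma}[Consistent witness]\label{lem:witness}
For every policy $\rho$ and $1\le t\le H+1$,
\begin{equation}\label{eq:witness}
\bigl|\E[Z_tV_t^\rho(S_t)]-\Lambda_t(V_t^\rho)\bigr|\le(t-1)\kappa .
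\end{equation}
In particular, $|\E[Z_{H+1}Y]-J(q,p)|\le H\kappa$. Moreover, for $t\le H$ and every measurable $\chi:\cO_t\to[-1,1]$,
\begin{equation}\label{eq:local}
\bigl|\E[Z_t\,\chi D_t^\rho]-\Lambda_t(\chi D_t^\rho)\bigr|\le2H\kappa .
\end{equation}
\end{lemma}
\begin{proof}
We prove \eqref{eq:witness} for all $\rho$ by induction on $t$. At $t=1$ both terms equal $q_0V^\rho$. For the step, $V_{t+1}^\rho$ does not depend on $\rho_t$, so we may assume $\rho_t=p_t$. Then
\[
V_t^\rho(S_t)=Q_t^\rho(S_t,b)+(1-\omega_t)D_t^\rho .
\]
Average first over $S_{t+1}$ and then over $A_t\sim b_t(\cdot\mid O_t)$. By \eqref{eq:weight},
\begin{align*}
\E[Z_{t+1}V_{t+1}^\rho]
&=\E[Z_tQ_t^\rho(S_t,b)]+\E[(1-\omega_t)y_tD_t^\rho]+\E[q_tQ_t^\rho]\\
&=\E[Z_tV_t^\rho]+\E[q_tQ_t^\rho]-\E[(Z_t-y_t)(1-\omega_t)D_t^\rho].
\end{align*}
Since $\rho_t=p_t$, definition \eqref{eq:Lambda} gives $\Lambda_{t+1}(V_{t+1}^\rho)=\Lambda_t(V_t^\rho)+\E[q_tQ_t^\rho]$. By \eqref{eq:balance}, the discrepancy grows by at most $\kappa$. This proves \eqref{eq:witness}. The second claim is the case $t=H+1$, because $\Lambda_{H+1}(Y)=J(q,p)$.

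For \eqref{eq:local}, let $\rho^+$ and $\rho^-$ agree with $\rho$ except at layer $t$, where
\[
\rho_t^\pm=b_t+\frac{1\pm\chi}2(\pi_t-b_t).
\]
Both are policies, and $V_t^{\rho^+}-V_t^{\rho^-}=\chi D_t^\rho$. Subtract the two instances of \eqref{eq:witness}.
\end{proof}

The multiplier $\chi$ in \eqref{eq:local} is unrestricted and was never tested. We now use it to turn the boundedness of the outcome into a bound on the cost of skipping. No coverage condition is involved.

\begin{lemma}[Skipping is harmless]\label{lem:skip}
For every policy $\rho$ and layer $t$,
\[
\E\bigl[\omega_t\,|g_t^\rho(O_t,\pi)|\bigr]\le2\sqrt{B/M}.
\]
\end{lemma}
\begin{proof}
Write $D=D_t^\rho$ and $f=f_t^\rho$, and omit the layer index. We have $M\omega\le y\sigma$. The function $f^2$ is a combination of products $\ell_i\ell_j$ with total absolute coefficient at most $B^2$. The second family of tests in \eqref{eq:calibrated}, followed by \eqref{eq:Df}, therefore gives
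\[
M\,\E[\omega f^2]\le\E[y\sigma f^2]\le\E[Z\sigma f^2]+B^2\alpha
\le\E[Z\sigma fD]+\frac{B\alpha}2+B^2\alpha .
\]
Apply \eqref{eq:local} with $\chi=\sigma f/B$. Since $|\Lambda_t(\chi D)|\le1$, it gives $\E[Z\sigma fD]\le B(1+2H\kappa)$. Hence
\[
M\,\E[\omega f^2]\le B(1+6HB\alpha)\le2B .
\]
By Cauchy--Schwarz and \eqref{eq:Df}, $\E[\omega|D|]\le\sqrt{2B/M}+\alpha/(2R)$. The last term is at most $\frac12\sqrt{B/M}$, because $R\ge M\ge1$.
\end{proof}

\section{Gap estimation and policy quality}\label{sec:proof}
We use the performance difference identity~\cite{kakade2002}. For a strategy $\pi^*$ and a policy $\rho$, telescoping $V_h^\rho(S_h)$ along a trajectory of $\pi^*$ and applying \eqref{eq:gap} gives
\begin{equation}\label{eq:pdl}
V^{\pi^*}-V^\rho=\sum_{h=1}^H\E_{d_h^{\pi^*}}\bigl[g_h^\rho(O,A)-g_h^\rho(O,\rho)\bigr].
\end{equation}
The same identity holds for the process started at any later state.

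\subsection{All queries of a round concern the same policy}
Different queries skip different observations and so have different witnesses. To fit a gap function, we need all answers to refer to one policy. The first pass of a round provides it. Its witness is covered in a gap-weighted sense, even if its target is not covered at all.

\begin{lemma}[The witness is covered where actions matter]\label{lem:cover}
Let $p=p^k$. For $0\le h<t\le H$, every policy $\rho$, and every measurable $\chi:\cO_t\to[0,1]$,
\[
\E_{h,p}\bigl[\chi\,|g_t^\rho(O_t,p)|\bigr]
\le2H\Bigl(R_1\,\E\bigl[\chi\,|g_t^\rho(O_t,p)|\bigr]+2H\kappa\Bigr).
\]
\end{lemma}
\begin{proof}
Use the notation of the pass that produced $p$, and let $F=\chi|g_t^\rho(\cdot,p)|\ge0$. Every component of the query equals $1/(H+1)$, so $\E_{h,p}F\le(H+1)\Lambda_t(F)\le2H\Lambda_t(F)$. Since $g_t^\rho(\cdot,p)=(1-\omega_t)D_t^\rho$, we have $F=\chi'D_t^\rho$ with $\chi'=\chi(1-\omega_t)\sgn(D_t^\rho)$. By \eqref{eq:local}, $\Lambda_t(F)\le\E[Z_tF]+2H\kappa$. Finally, $|Z_t|\le R_1$ in this pass.
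\end{proof}

\begin{lemma}[Accurate answers]\label{lem:query}
A pass with target $p=p^k$, threshold $M_2$, and query $q$ returns $\widehat J$ with $|\widehat J-J(q,p)|\le\tau$.
\end{lemma}
\begin{proof}
Let $p'$ and $\omega'$ be the witness and the skip indicators of this pass. Lemma~\ref{lem:witness} gives $|\widehat J-J(q,p')|\le\alpha/4+H\kappa$. Apply \eqref{eq:pdl} to $p$ and $p'$ from layer $h+1$ onward. Since $g_t^{p'}(o,p)-g_t^{p'}(o,p')=\omega_t'(o)g_t^{p'}(o,p)$,
\[
J(q,p)-J(q,p')=\sum_{h=0}^H\sum_{t=h+1}^H\E_{h,p}\bigl[q_h\,\omega_t'\,g_t^{p'}(O_t,p)\bigr].
\]
Bound each term by Lemma~\ref{lem:cover} with $\chi=\omega_t'$, and then apply Lemma~\ref{lem:skip} to the present pass. As $\sum_h\norm{q_h}_\infty\le1$,
\[
|J(q,p)-J(q,p')|\le2H^2\bigl(2R_1\sqrt{B/M_2}+2H\kappa\bigr)=\frac\tau2+8H^3B\alpha .
\]
The total error is at most $\tau/2+11H^3B\alpha=\tau$.
\end{proof}

\begin{lemma}[Gap estimates]\label{lem:fit}
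For all $k$ and $h$, we have $|\widehat V^k-V^{p^k}|\le\tau$ and
$\norm{\widehat g_h^k-g_h^{p^k}}_{L_2(\mu_h)}\le4\sqrt{B\tau}$.
\end{lemma}
\begin{proof}
The first claim is a case of Lemma~\ref{lem:query}. For the second, omit $h$ and $k$, and let $\theta=\theta^p$. The feature $\psi$ has mean zero given the hidden state, so $\E[\psi Q^p]=\E[\psi g^p]$. Lemma~\ref{lem:query} and \eqref{eq:approx} give $\norm{c-\Sigma\theta}_\infty\le\tau+\eta$. The entries of $\widehat\Sigma-\Sigma$ are at most $\alpha/4$ in absolute value, so $\norm{\widehat\Sigma\theta-c}_\infty\le2\tau$, and hence $\norm{\widehat\Sigma\widehat\theta-c}_\infty\le3\tau$. For $\Delta=\widehat\theta-\theta$ we obtain $\norm\Delta_1\le2B$ and $\norm{\Sigma\Delta}_\infty\le5\tau+B\alpha/2\le6\tau$. Thus $\Delta^\top\Sigma\Delta\le12B\tau$. Clipping does not increase the distance to $g^p$, so the error is at most $\sqrt{12B\tau}+\eta\le4\sqrt{B\tau}$.
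\end{proof}

\subsection{Coverage of the comparator is sufficient}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a $C$-covered strategy $\pi^*$ and a layer, and omit the layer index. Let $w\le C$ be the density of $d^{\pi^*}$ with respect to $\mu$. Put $\bar w(o)=w(o,b)$, so that $\bar w\le C$ and $\E\bar w=1$. Define a policy $\bar\pi=\bar rb$ by
\[
\bar r(o,a)=\begin{cases}w(o,a)/\bar w(o),&\bar w(o)\ge C/L,\\1,&\text{otherwise.}\end{cases}
\]
Then $\bar r(o,\cdot)\in\cR(o)$. Write $g^k=g^{p^k}$, and let $\omega^k$ be the skip indicator of the pass that produced $p^k$. The contribution of this layer to \eqref{eq:pdl}, with $\rho=p^k$, is the sum of four terms:
\begin{align*}
\mathrm I&=\E\bigl[w\,g^k(O,A)-\bar w\,g^k(O,\bar\pi)\bigr],\\
\mathrm{II}&=\E\bigl[\bar w\,\bigl((g^k-\widehat g^k)(O,\bar\pi)-(g^k-\widehat g^k)(O,\pi^k)\bigr)\bigr],\\
\mathrm{III}&=\E\bigl[\bar w\,\bigl(\widehat g^k(O,\bar\pi)-\widehat g^k(O,\pi^k)\bigr)\bigr],\\
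\mathrm{IV}&=\E\bigl[\bar w\,\omega^k g^k(O,\pi^k)\bigr].
\end{align*}

Only observations with $\bar w<C/L$ contribute to $\mathrm I$. There $g^k(O,\bar\pi)=0$ and $|g^k|\le1$, so $\mathrm I\le C/L=\eps_0$.

The functions $\bar w\bar r$ and $\bar wr^k$ are probability densities with respect to $\mu$ and are bounded by $CL$. Their $L_2(\mu)$ norms are thus at most $\sqrt{CL}$. By Lemma~\ref{lem:fit}, $\mathrm{II}\le8\sqrt{BCL\tau}=\eps_0$.

For $\mathrm{III}$, fix $o$ and let $u=\sqrt{L/K}$. Projection is nonexpansive and $|\widehat g^k|\le1$, so
\[
\norm{r^{k+1}-\bar r}_b^2\le\norm{r^k-\bar r}_b^2
-2u\bigl(\widehat g^k(o,\bar\pi)-\widehat g^k(o,\pi^k)\bigr)+u^2 .
\]
Sum over $k$ and use $\norm{r^1-\bar r}_b^2\le L$. The average of $\mathrm{III}$ over the rounds is at most $\sqrt{L/K}\le\eps_0$.

Lemma~\ref{lem:skip} gives $\mathrm{IV}\le2C\sqrt{B/M_1}=\eps_0$.

Summing over layers shows that $K^{-1}\sum_k(V^{\pi^*}-V^{p^k})\le4H\eps_0$. Selection by $\widehat V^k$ loses at most $2\tau$ against the best round. Therefore
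\[
V^{\pi^*}-V^{\widehat\pi}\le4H\eps_0+2\tau\le\eps .
\]
The good event does not depend on $\pi^*$. Appendix~\ref{app:comp} verifies the sample and operation counts.
\end{proof}

Evaluating a given policy requires only one pass.

\begin{corollary}[Policy evaluation]\label{cor:ope}
Under the hypotheses of Theorem~\ref{thm:main}, the value of a given $C$-covered policy $\pi$ can be estimated to accuracy $\eps$, with probability at least $1-\delta$, from $n(HT+1)$ trajectories.
\end{corollary}
\begin{proof}
Let $\pi'$ equal $\pi$ at observations where $\pi\le Lb$, and $b$ elsewhere. Run a pass with target $\pi'$, query $q_0=1$, and threshold $M_1$. By Lemma~\ref{lem:witness}, its output is within $\alpha/4+H\kappa\le\tau$ of $V^p$. Apply \eqref{eq:pdl} to $\pi$ and $p$, with $\bar w$ the density of the observation marginal of $\pi$. Since $\bar w\pi\le Cb$, we have $\bar w\le C/L$ almost everywhere on $\{\pi'\ne\pi\}$. These observations contribute at most $\eps_0$ per layer in absolute value. By Lemma~\ref{lem:skip}, the others contribute at most $2C\sqrt{B/M_1}=\eps_0$. The total error is at most $2H\eps_0+\tau\le\eps$.
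\end{proof}

\section{Exact realizability and scope}\label{sec:scope}
The degree of the polynomial in Theorem~\ref{thm:main} is large and has not been optimized. If the gaps are exactly linear and a polynomial dependence on $d$ is acceptable, pointwise confidence intervals become available. The backward witness of~\cite{zheng2026} can then be adapted to gaps. Theorem~\ref{thm:exact} does this with $H$ ridge regressions and
\[
\widetilde O\bigl(CH^3(H+B)^2d^2\eps^{-2}\bigr)
\]
trajectories, under covariance coverage of the comparator alone. Its confidence intervals are informative only when the sample size exceeds the dimension, which is why the main theorem needs the forward argument.

Assumption~\ref{ass:gap} reaches well beyond processes with realizable action values. Proposition~\ref{prop:carry} verifies it for linear carry-over effects of unlimited duration on top of an arbitrary hidden baseline. In that model the observations need not be Markov of any fixed order, and the action values need not be functions of the observed history.

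The two requirements on the data are necessary, already for ordinary MDPs. Proposition~\ref{prop:lower} shows that no sample bound independent of the number of states is possible from incomplete trajectories, or when the behavior policy is unknown. The optimal polynomial in Theorem~\ref{thm:main} remains open. We also do not know whether policy optimization can be made efficient for classes too large to enumerate.

\appendix

\section{Statistical guarantees for the calibration loop}\label{app:stat}
\begin{lemma}[Calibration]\label{lem:stat}
With probability at least $1-\delta$, every average computed by the algorithm is within $\alpha/4$ of its expectation, and \eqref{eq:calibrated} holds at every layer of every pass.
\end{lemma}
\begin{proof}
Each function averaged on a block is determined by earlier blocks. This remains true for passes that share blocks, because they read them in the same order. By \eqref{eq:bounded}, each such function takes values in $[-2R,2R]$. Conditional on the earlier blocks, Hoeffding's inequality bounds the probability of an error above $\alpha/4$ by
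\[
2\exp\Bigl(-\frac{n\alpha^2}{128R^2}\Bigr)\le\frac{\delta}{16KH^2Td^3}.
\]
There are at most $3KHd$ passes, each with at most $5d^2HT$ averages, and there are $Hd^2$ covariance entries. A union bound proves the first claim.

Suppose all averages are accurate, and consider one calibration loop. An update with test $c$ occurs only if $\E[(Z_t-y)c]>\alpha/2$. Since $|c|\le1$, and clipping to $[-R,R]$ moves a prediction no farther from $Z_t$, the new predictor $y'$ satisfies
\[
\E(Z_t-y')^2\le\E(Z_t-y)^2-\alpha\,\E[(Z_t-y)c]+\frac{\alpha^2}4<\E(Z_t-y)^2-\frac{\alpha^2}4 .
\]
This holds although the tests change with $y$. The initial squared error is at most $R^2$, so there are fewer than $T$ updates, and the loop ends through its stopping rule. At that point every test of the final predictor has $\E[(Z_t-y)c]\le\alpha$. The tests are closed under negation, which gives \eqref{eq:calibrated}.
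\end{proof}

\section{Budgets and implementation}\label{app:comp}
The quantities in \eqref{eq:par1}--\eqref{eq:par3}, and their reciprocals, are bounded by polynomials in $H,B,C,\eps^{-1}$. None depends on $d$, $|\cA|$, or $\delta$. A round uses $HT$ blocks for its first pass and $HT+1$ blocks for the others, which gives \eqref{eq:budget}. With the other parameters fixed, $R/\alpha=O(\eps^{-16})$ and $N=\widetilde O(\eps^{-67})$.

No function is tabulated over an observation space. To evaluate $\pi_h^k(\cdot\mid o)$, replay the first $k-1$ updates at $o$ from the stored coefficient vectors. The projection of a vector $x$ onto $\cR(o)$ has the form $\clip_{[0,L]}(x-\nu)$ for a scalar $\nu$, which is found by sorting at most $2|\cA|$ breakpoints.

A predictor $y_t$ is stored as the list of signs, types, and indices of its tests. The value of a test at $o$ is determined by $\ell_t(o)$ and the current value of the predictor at $o$. Replaying the list therefore takes $O(T)$ operations once $\ell_t(o)$ is known. Witnesses and trajectory weights are computed directly from these values, and passes are nested only two deep.

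The objective in the fitting step is convex and $\sqrt d$-Lipschitz in the Euclidean norm, and its domain has radius at most $B$. Projected subgradient descent reaches accuracy $\tau$ in $O(dB^2/\tau^2)$ iterations. Training and policy evaluation thus take $\poly(N,d,|\cA|)$ operations on every outcome of the data.

\section{Exact gaps, carry-over effects, and lower bounds}\label{app:variant}

\subsection{A backward variant with quadratic accuracy dependence}
In this subsection, assume \eqref{eq:gap} with $g_h^\pi=\psi_h^\top\theta_h^\pi$ at every pair and $\norm{\theta_h^\pi}_2\le B$. Let $\iota=\log(4dH/\delta)$. Use a separate block of $m\ge10\iota$ trajectories for each layer, and set
\[
\lambda=10d\iota/m,\qquad \beta=6(H+B)\sqrt{d\iota/m}.
\]
For $h=H,\ldots,1$, let $P_m$ be the average over the block of layer $h$, and compute
\begin{gather*}
Y_h=Y+\sum_{t>h}\gamma_t(O_t),\qquad
G_h=P_m[\psi_h\psi_h^\top]+\lambda I,\qquad
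\widehat\theta_h=G_h^{-1}P_m[\psi_hY_h],\\
W_h(o,a)=\beta\norm{\psi_h(o,a)}_{G_h^{-1}},\qquad
\gamma_h(o)=\clip_{[0,1]}\max_a\bigl(\psi_h(o,a)^\top\widehat\theta_h-W_h(o,a)\bigr).
\end{gather*}
Here $\norm x_G^2=x^\top Gx$. Let $a_h(o)$ attain the maximum. The output $\widehat\pi$ plays $a_h(o)$ if $\gamma_h(o)>0$ and follows $b$ otherwise. The labels are those of structural nested models~\cite{robins2004}, with pessimistic gains in the manner of~\cite{jin2021,zheng2026}.

\begin{theorem}[Exact linear gaps]\label{thm:exact}
With probability at least $1-\delta$, every strategy $\pi^*$ with $\E_{d_h^{\pi^*}}[\psi_h\psi_h^\top]\preceq C\Sigma_h$ for all $h$ satisfies
\[
V^{\pi^*}-V^{\widehat\pi}\le17H(H+B)\,d\sqrt{C\iota/m}.
\]
\end{theorem}
\begin{proof}
We construct a policy $\rho$ backward so that $g_t^\rho(o,\rho)=\gamma_t(o)$ for all $t$ and $o$. Suppose this has been done for $t>h$, and condition on the blocks used so far. Iterating $V_t^\rho=Q_t^\rho(\cdot,b)+\gamma_t$ gives $\E[Y_h\mid S_h,A_h]=Q_h^\rho(S_h,A_h)$. The residual $\xi=Y_h-g_h^\rho(O_h,A_h)$ therefore satisfies
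\[
|\xi|\le2H,\qquad \E[\psi_h\xi]=\E[\psi_hQ_h^\rho(S_h,b)]=0 .
\]

Put $\bar G=\Sigma_h+\lambda I$. We use two concentration bounds. First, since $\norm{\psi_h}_2^2\le d$ and $\lambda\le d$, matrix Bernstein gives $G_h\succeq\bar G/2$ except with probability $2d\exp(-3m\lambda/(28d))\le\delta/(2H)$; see~\cite{tropp2015} and \cite[Appendix~C]{zheng2026}. Second, consider $m$ independent copies of a centered vector with norm at most $a$ and mean squared norm at most $s^2$. Their average has norm at most $2a\iota/m+s\sqrt{2\iota/m}$, except with probability $2e^{-\iota}\le\delta/(2H)$~\cite{pinelis1994}. Apply this to $\bar G^{-1/2}\psi_h\xi$, with $a=2H\sqrt{d/\lambda}$ and $s=2H\sqrt d$. On the two events,
\[
\norm{\widehat\theta_h-\theta_h^\rho}_{G_h}
\le\sqrt2\,\norm{P_m[\psi_h\xi]}_{\bar G^{-1}}+\sqrt\lambda B\le\beta .
\]
Hence $|\psi_h^\top\widehat\theta_h-g_h^\rho|\le W_h$ at every pair. If $\gamma_h(o)>0$, then $g_h^\rho(o,a_h(o))\ge\gamma_h(o)$. In that case let $\rho_h$ play $a_h(o)$ with probability $\gamma_h(o)/g_h^\rho(o,a_h(o))$, and $b_h$ otherwise. If $\gamma_h(o)=0$, let $\rho_h=b_h$. This extends the construction. Summing over the layer of the first failure bounds the failure probability by $\delta$.

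We have $g_h^\rho(o,\widehat\pi)\ge\gamma_h(o)$, so \eqref{eq:pdl} gives $V^{\widehat\pi}\ge V^\rho$. We also have $g_h^\rho(o,a)-\gamma_h(o)\le2W_h(o,a)$. By \eqref{eq:pdl}, Cauchy--Schwarz, and $G_h\succeq\Sigma_h/2$,
\[
V^{\pi^*}-V^\rho\le2\sum_h\E_{d_h^{\pi^*}}W_h\le2H\beta\sqrt{2Cd}.
\]
Substituting $\beta$ proves the bound.
\end{proof}

\subsection{Carry-over effects with a hidden baseline}
Let $U$ be an arbitrary hidden variable drawn at the start of the episode, and let $S_t$ consist of $U$ and the history through $O_t$. Suppose there is a control action $a_0$ with $\phi_h(o,a_0)=0$. Assume that, for every value of $U$ and every history, the law of $O_t$ and the mean outcome are
\[
\nu_t(\cdot\mid U)+\sum_{h<t}\phi_h(O_h,A_h)^\top\zeta_{h,t}(\cdot)
\qquad\text{and}\qquad
c(U)+\sum_{h=1}^H\phi_h(O_h,A_h)^\top z_h .
\]
Here $\nu_t$ and $c$ are unrestricted, $z_h\in\R^d$, and $\zeta_{h,t}$ is a vector of $d$ signed measures. All of them are unknown. Let $\norm{\zeta_{h,t}}$ be the sum of the total variation norms of the $d$ measures.

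\begin{proposition}[Carry-over effects]\label{prop:carry}
This model satisfies Assumption~\ref{ass:gap} with $\eta=0$ whenever $B\ge\norm{z_h}_1+\sum_{t>h}\norm{\zeta_{h,t}}$ for all $h$.
\end{proposition}
\begin{proof}
Fix a policy $\pi$. We claim that $Q_t^\pi=c_t(U)+\sum_{h\le t}\phi_h(O_h,A_h)^\top\theta_{h,t}$ for suitable $c_t$ and $\theta_{h,t}$. This holds at $t=H$ with $\theta_{h,H}=z_h$. Averaging over $A_t$ and $O_t$ gives the claim at $t-1$, with
\[
\theta_{h,t-1}=\theta_{h,t}+\int\bigl(\phi_t(o,\pi)^\top\theta_{t,t}\bigr)\,\zeta_{h,t}(do).
\]
Therefore $g_t^\pi=\psi_t^\top\theta_{t,t}$. The integrand equals $Q_t^\pi(\cdot,\pi)-Q_t^\pi(\cdot,a_0)$ and lies in $[-1,1]$. Summing the recursion bounds $\norm{\theta_{h,h}}_1$ as required.
\end{proof}

\subsection{Lower bounds for the data requirements}
Part (b) below is a finite instance of the phenomenon described by Robins and Ritov~\cite{robins1997}.

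\begin{proposition}[Both requirements are necessary]\label{prop:lower}
Let $X$ be even. Each of the following statements holds for a family of two-action MDPs with at most $X$ states per layer, in which Assumption~\ref{ass:gap} holds with $d=B=1$ and $\eta=0$, and every strategy is $4$-covered.
\begin{enumerate}[label=(\alph*)]
\item For $H\ge2$, suppose $b$ is uniform and known, but each of $m$ independent trajectories lacks its first action or its outcome, according to a fixed schedule. Every learner loses at least $1/2$ on some instance with probability at least $1/2-Hm^2/X$.
\item For $H=1$, suppose the learner receives $m$ complete trajectories but does not know $b$. Every learner loses at least $1/8$ on some instance with probability at least $1/2-m^2/X$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\cA=\{0,1\}$, $\phi_1(o,a)=a$, and $\phi_h=0$ for $h>1$. Draw a sign $s\in\{-1,1\}$ uniformly. Independently, give each layer with $X$ states a uniformly random balanced coloring by $\{0,1\}$.

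For (a), use one initial state, and let $U$ be the indicator that $A_1=(1+s)/2$. The state at each later layer is uniform among the states of color $U$, regardless of later actions. The outcome is the color of the last state. The first gap is $s\psi_1$, and all later gaps vanish. Each of $A_1$ and $Y$, taken alone, is a fair bit independent of $s$ and of the later actions.

For (b), let the state be uniform and let $U$ be its color. Set $b(1\mid o)=1/4+U/2$, and let $Y$ be Bernoulli with mean
\[
\tfrac12+\tfrac s4\bigl(A-\tfrac12\bigr)-\tfrac s2\bigl(U-\tfrac12\bigr).
\]
The gap is $s\psi_1/4$. Since $\E[U-\frac12\mid A]=\frac12(A-\frac12)$, the pair $(A,Y)$ is uniform for both signs.

In both families all density ratios are at most $4$. Given $s$ and the sampled colors, actions, and outcomes, one of the colored states is visited twice with probability at most $Hm^2/X$. If none is, then by symmetry of the colorings the visited states are uniformly random distinct labels. The joint law of $s$ and the data is thus within total variation $Hm^2/X$ of a law under which they are independent. Under that law, with probability at least $1/2$ the output takes the wrong first action at least half of the time. This loses $1/2$ in (a) and $1/8$ in (b). Averaging over the random instance completes the proof.
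\end{proof}

\end{document}
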